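\documentclass[12pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}

\title{\Large A short proof of the generalized van Trees inequality:\\
Two lower bounds from one identity,\\ and sharp constants from finite priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The van Trees inequality gives minimax lower bounds with sharp asymptotic constants, but it needs derivatives of both the functional and the model. Takatsu and Kuchibhotla removed both requirements with a bound in terms of the Hellinger distance, accompanied by a chi-squared version. We prove both bounds by integrating one pointwise identity and applying the Cauchy--Schwarz inequality to its three terms. The proof holds for every prior, model and norm. It also halves the correction term of the Hellinger bound, and the resulting constants are optimal. A uniform prior on a finite grid then yields the local asymptotic minimax theorem in a few lines. We also prove their bound based on approximating functionals without invoking the classical van Trees inequality.
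\end{abstract}

{\small\textit{Keywords---} van Trees inequality, Hammersley--Chapman--Robbins bound, Hellinger distance, Local asymptotic minimax theorem, Irregular statistical models}

\tableofcontents

\section{Introduction}
A minimax lower bound can certify that an estimator is efficient only if its constant is exact. For smooth functionals in regular models, the van Trees inequality provides such constants \citep{vantrees,gill}. \citet{tk}, cited below as TK, extended it to functionals and models with no smoothness at all. Given a model $\{P_t : t\in\Theta_0\}$ with $\Theta_0\subseteq\R^d$, a functional $\psi$ with values in $\R^k$, and a norm $\|\cdot\|$ on $\R^k$, they study
\[
\mathcal{M} := \inf_T\,\sup_{t\in\Theta_0}\,\E_t\|T(X)-\psi(t)\|^2 .
\]

Their main result compares an experiment with a shifted copy of itself. Draw $\theta$ from a prior $Q$ and then $X$ from $P_\theta$. For $h\in\R^d$, let $\PP_h$ be the law of $(X,\theta-h)$, and put
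\begin{equation}\label{eq:mB}
m := \E\{\psi(\theta)-\psi(\theta-h)\},\qquad B := \E\|\psi(\theta)-\psi(\theta-h)\|^2 .
\end{equation}
With $H$ the Hellinger distance and $\Theta_0=\R^d$, Theorem 7 of TK states that, for all $Q$ and $h$,
\begin{equation}\label{eq:TK}
\mathcal{M}\ \ge\ \left[\frac{\|m\|}{2H(\PP_0,\PP_h)}-\sqrt{B}\right]_+^2 .
\end{equation}
It has two companions: a chi-squared bound (their Theorem 6) and a bound through a smooth approximation of $\psi$ (their Theorem 5). This manuscript gives short proofs of all three, and of the fact that \eqref{eq:TK} implies the local asymptotic minimax (LAM) theorem.

\subsection{Summary of main results}
Let $s_0$ and $s_h$ be the square roots of densities of $\PP_0$ and $\PP_h$ with respect to a common measure $\mu$, and let $R$ be the Bayes risk of an estimator. Lemma~\ref{lem:split} says that every way of splitting the difference of the densities gives a risk bound:
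\[
s_h^2-s_0^2=\alpha s_0+\beta s_h
\quad\Longrightarrow\quad
\|m\|\le\big(|\alpha|_\mu+|\beta|_\mu\big)\sqrt R+|\beta|_\mu\sqrt B ,
\]
where $|\cdot|_\mu$ is the norm of $L_2(\mu)$. The difference of two squares, $\alpha=\beta=s_h-s_0$, gives
\[
\|m\|\le H(\PP_0,\PP_h)\,\big(2\sqrt R+\sqrt B\big).
\]
This is \eqref{eq:TK} with $\sqrt B/2$ in place of $\sqrt B$ (Theorem~\ref{thm:hel}), and the factor $1/2$ cannot be lowered. A second choice of $\alpha$ and $\beta$ gives the chi-squared bound (Theorem~\ref{thm:chi}).

For the LAM theorem, we take $Q$ uniform on finitely many points spaced $h$ apart. The Hellinger distance is then given by a finite sum with an explicit limit, in regular and irregular models alike (Proposition~\ref{prop:grid}). The approximation bound (Theorem~\ref{thm:approx}) is independent of these results, and comes from integrating the derivative of a single function.

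\subsection{Motivation}
\subsubsection{The existing proofs}
TK prove the two shift bounds separately. Each proof applies the Cauchy--Schwarz inequality to a likelihood ratio and the error $T(x)-\psi(t)$. This produces a second moment under the shifted law, from which the Bayes risk must then be extracted. In the chi-squared case, TK do so by introducing a free parameter, solving the resulting optimization problem, and separating cases. In the Hellinger case they use three further inequalities, and lose a factor of two in the correction term. As written, that proof also divides by the density of $\PP_0$, so it needs a small repair when $\PP_h$ is not dominated by $\PP_0$.

We use the same shift, and we also rely on the Cauchy--Schwarz inequality. The difference is that we split both the error and the difference of the densities \emph{before} using any inequality. Each resulting term contains either the true estimation error or the increment of $\psi$, so the shifted second moment never arises.

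To reach the LAM theorem, TK map $\R^d$ onto a shrinking ball by a diffeomorphism, expand the divergence between the mixtures under a smooth prior, and take a limit over the diffeomorphism (their Section 3.4 and Appendices C and D). A finite prior needs none of these steps. For the approximation bound, TK cite the multivariate van Trees inequality of \citet{gassiat}, whereas our proof includes that step.

\subsubsection{Related lower bounds}
The shift bounds descend from \citet{hammersley} and \citet{chapman}. Shifting the joint law of the data and the parameter goes back to \citet{bobrovsky}; see also Chapter 29 of \citet{polyanskiy}. \citet{weiss} avoid support conditions by using geometric means of shifted densities, and our Hellinger splitting amounts to inserting the geometric mean $s_0s_h$ between $s_0^2$ and $s_h^2$. Bounding a change of expectation by factoring a difference of squares is classical \citep{ibragimov,simons}. \citet{nishiyama} gives the tight scalar inequality of this type, and \citet{derumigny} collect versions for several divergences.

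Passing through many intermediate parameter values is also an existing idea. \citet{low} applies chi-squared bounds iteratively, and \citet{derumigny} accumulate change-of-expectation bounds along a path. Our proof of Theorem~\ref{thm:approx} follows the plan of \citet{gassiat}, with one change described in Section~\ref{sec:approx}. \citet{young} extends that theorem by a weight function, for densities that are pointwise absolutely continuous in the parameter. We know of no proof of the two shift bounds other than that of TK.

\subsection*{Organization.}
Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} states the lower bounds, Section~\ref{sec:asymp} gives their asymptotic consequences, and Section~\ref{sec:end} concludes. The whole proof of the main theorem is in Appendices~\ref{app:split} and~\ref{app:hel}.

\subsection*{Notation.}
The dual of $\|\cdot\|$ is $\|\cdot\|_*$, the Euclidean norm is $\|\cdot\|_2$, and $[x]_+=\max(x,0)$. Expectation under $P_t$ is $\E_t$, and $\E$ is expectation over $(X,\theta)$. For a real function $f$, we write $|f|_\mu=(\int f^2\,d\mu)^{1/2}$. For laws with densities $p$ and $p'$, the squared Hellinger distance is $H^2=\int(\sqrt p-\sqrt{p'})^2$. We use the conventions $0\cdot\infty=0$, $0/0=0$, and $c/0=\infty$ for $c>0$.

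\section{Setup and background}\label{sec:setup}
\subsection{Preliminaries}
Let $\Theta_0\subseteq\R^d$ be a Borel set, $t\mapsto P_t$ a Markov kernel from $\Theta_0$ to a measurable space $\mathcal X$, and $Q$ a probability measure on $\Theta_0$. Let $\psi:\R^d\to\R^k$ be measurable. If $\psi$ is given only on $\Theta_0$, any measurable extension may be used. The law $\PP_h$ of $(X,\theta-h)$ is the measure on $\mathcal X\times\R^d$ that TK write as $dP_{t+h}(x)\,dQ(t+h)$. It involves $P_t$ only for $t\in\Theta_0$, so we need not assume $\Theta_0=\R^d$.

For a measurable estimator $T:\mathcal X\to\R^k$, put
\[
R:=\E\|T(X)-\psi(\theta)\|^2\ \le\ \sup_{t\in\Theta_0}\E_t\|T(X)-\psi(t)\|^2 .
\]
A lower bound on $R$ that does not involve $T$ is therefore a lower bound on $\mathcal M$, and it may be maximized over $Q$ and any other free choices.

Whenever $m$ appears, the increment in \eqref{eq:mB} is assumed integrable, so that $m$ is defined. The quantities $R$ and $B$ may be infinite. The shift bounds are trivial at $h=0$, so we take $h\ne0$. Then $\PP_h\neq\PP_0$, because no probability measure on $\R^d$ is invariant under a nonzero translation. Finally, set
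\[
\mu:=\PP_0+\PP_h,\qquad s_0:=(d\PP_0/d\mu)^{1/2},\qquad s_h:=(d\PP_h/d\mu)^{1/2},
\]
so that $H(\PP_0,\PP_h)=|s_h-s_0|_\mu>0$.

\subsection{Regular models and priors}
The following notions are not needed for the shift bounds. Let $\Theta_0$ be open, and let $P_t$ have density $\xi_t^2$, with $\xi_t\ge0$, with respect to a $\sigma$-finite measure $\nu$. The model is \emph{Hellinger differentiable} at $t$ if there is $\dot\xi_t\in L_2(\nu)^d$ such that $|\xi_{t+h}-\xi_t-h^\top\dot\xi_t|_\nu=o(\|h\|_2)$. Its Fisher information is then $\I(t):=4\int\dot\xi_t\dot\xi_t^\top d\nu$.

We call a measurable function on $\Theta_0$ \emph{absolutely continuous} if, for each coordinate axis, it is locally absolutely continuous on almost every line parallel to that axis. This is the notion used by \citet{gassiat}. For $\phi:\Theta_0\to\R^k$, the matrix $\nabla\phi$ of partial derivatives is $d\times k$.

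\begin{definition}[Nice priors]\label{def:nice}
A prior $Q$ is nice for an absolutely continuous $\phi$ if
\begin{enumerate}
\item[(1)] $Q$ has an absolutely continuous Lebesgue density $q$, and $\I(Q):=\int_{\{q>0\}}\nabla q\,\nabla q^\top/q\,dt$ is finite and positive definite;
\item[(2)] the entries of $\nabla\phi$ and the trace of $\I(\cdot)$ are $Q$-integrable;
\item[(3)] $q(t)\to0$ as $t$ tends to a finite boundary point of $\Theta_0$ along a line parallel to an axis.
\end{enumerate}
\end{definition}
This is Definition 1 of TK, except that $\phi$ itself need not be integrable.

\section{General minimax lower bounds}\label{sec:main}
\subsection{Lower bound from a splitting of the densities}
Both shift bounds are instances of the following lemma.

\begin{lemma}\label{lem:split}
If $\alpha,\beta\in L_2(\mu)$ satisfy $s_h^2-s_0^2=\alpha s_0+\beta s_h$ almost everywhere, then for every estimator,
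\[
\|m\|\ \le\ |\alpha|_\mu\sqrt R+|\beta|_\mu\big(\sqrt R+\sqrt B\big).
\]
\end{lemma}

The part of the difference assigned to $\PP_0$ costs only the estimation error. The part assigned to $\PP_h$ also costs the increment of $\psi$, because under $\PP_h$ the second coordinate is $\theta-h$ and not $\theta$.

\subsection{Lower bound from the Hellinger distance}
The symmetric splitting gives the main theorem.

\begin{theorem}\label{thm:hel}
For every prior $Q$, shift $h$ and estimator $T$,
\[
\sqrt R\ \ge\ \frac{\|m\|}{2H(\PP_0,\PP_h)}-\frac{\sqrt B}{2}.
\qquad\text{Hence}\qquad
\mathcal M\ \ge\ \sup_{Q,\,h}\left[\frac{\|m\|}{2H(\PP_0,\PP_h)}-\frac{\sqrt B}{2}\right]_+^2 .
\]
\end{theorem}

This contains \eqref{eq:TK}. The version that TK state for a general parameter set follows by applying it to $P_{\varphi(t)}$ and $\psi\circ\varphi$, where $\varphi:\R^d\to\Theta_0$ is their diffeomorphism.

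\begin{proposition}\label{prop:opt}
Suppose that $C,\kappa\in[0,\infty)$ and that $\sqrt{\mathcal M}\ge C\|m\|/\{2H(\PP_0,\PP_h)\}-\kappa\sqrt B$ for all models, functionals, priors and shifts. Then $C\le1$ and $\kappa\ge C/2$.
\end{proposition}

\subsection{Lower bound from the chi-squared divergence}
For $\lambda\in[0,1]$, define $K_\lambda\in(0,\infty]$ by
\[
K_\lambda^2:=\int\frac{(s_h^2-s_0^2)^2}{(1-\lambda)s_0^2+\lambda s_h^2}\,d\mu .
\]

\begin{theorem}\label{thm:chi}
For every $Q$, $h$, $T$ and $\lambda\in[0,1]$,
\[
\sqrt R\ \ge\ \frac{\|m\|}{K_\lambda}-\sqrt{\lambda B}.
\]
\end{theorem}

For $\lambda<1$ we have $\chi^2(\PP_h\,\|\,\lambda\PP_h+(1-\lambda)\PP_0)=(1-\lambda)^2K_\lambda^2$. Thus $\|m\|^2/K_\lambda^2$ is the quantity $(1-\lambda)^2A_{\lambda,\psi,Q,h}$ of TK, and we recover their Theorem 6, whose case $\lambda=1$ is trivial.

\begin{remark}[Comparison of the two bounds]\label{rem:compare}
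Since $(s_0+s_h)^2\le2(s_0^2+s_h^2)$, we have the classical comparison $K_{1/2}\le2H(\PP_0,\PP_h)$; see \citet{lecam}. So the chi-squared bound at $\lambda=1/2$ already implies \eqref{eq:TK}, with $\sqrt{B/2}$ in place of $\sqrt B$. In particular, it applies to every irregular model to which \eqref{eq:TK} applies.
\end{remark}

\subsection{Lower bound from approximating functionals}\label{sec:approx}
\begin{theorem}\label{thm:approx}
Let the model be Hellinger differentiable at every point of an open set $\Theta_0$. Let $\phi:\Theta_0\to\R^k$ be absolutely continuous, and let $Q$ be nice for $\phi$. Put
\[
G:=\int\nabla\phi\,dQ,\qquad \J:=\I(Q)+\int\I(t)\,dQ(t),\qquad \Gamma:=G^\top\J^{-1}G .
\]
Then, for every estimator,
\[
\sqrt R\ \ge\ \sup_{\|u\|_*\le1}\|\Gamma^{1/2}u\|_2-\Big(\int\|\psi-\phi\|^2\,dQ\Big)^{1/2}.
\]
\end{theorem}

This is Theorem 5 of TK, and $\phi=\psi$ gives the van Trees inequality. TK print the first term as $\|\Gamma^{1/2}u\|$. The norm there must be read as Euclidean, as it is in their proof; otherwise the two sides would scale differently when $\|\cdot\|$ is multiplied by a constant.

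\citet{gassiat} reduce to a bounded estimator and a bounded functional, and integrate by parts once for each. We instead differentiate the expected \emph{sine} of the error. The sine is bounded, and the complex exponential separates $T$ from $\phi$. One application of the product rule therefore replaces both reductions and both integrations by parts.

\section{Asymptotic properties}\label{sec:asymp}
\subsection{A uniform prior on a finite grid}
Suppose now that $X$ consists of $n$ independent observations from $P_t$. For $\theta_0\in\Theta_0$ and a positive sequence $r_n$, define
\[
\mathcal L(r_n):=\liminf_{c\to\infty}\,\liminf_{n\to\infty}\,\inf_T\,\sup_{t\in\Theta_0,\ \|t-\theta_0\|_2<cr_n} r_n^{-2}\,\E_{P_t^n}\|T(X)-\psi(t)\|^2 .
\]

\begin{proposition}\label{prop:grid}
Let $v\in\R^d$ and $t_{n,j}:=\theta_0+jr_nv$. Suppose there are $a\in(0,\infty)$ and $b\in\R^k$ such that, for each fixed integer $j\ge0$, we have $t_{n,j}\in\Theta_0$ for large $n$, and
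\[
nH^2(P_{t_{n,j}},P_{t_{n,j+1}})\to a,\qquad r_n^{-1}\{\psi(t_{n,j+1})-\psi(t_{n,j})\}\to b .
\]
Then
\[
\mathcal L(r_n)\ \ge\ \frac{\|b\|^2}{4}\Big[(2-2e^{-a/2})^{-1/2}-1\Big]_+^2 .
\]
\end{proposition}

\subsection{Parametric and semiparametric efficiency bounds}
Letting the step of the grid tend to zero gives the classical LAM bound for squared error; see Chapter 8 of \citet{vaart} for the usual derivation.

\begin{corollary}\label{cor:lam}
Suppose that the model is Hellinger differentiable at the interior point $\theta_0$, that $\I(\theta_0)$ is nonsingular, and that the real functional $\psi$ is differentiable at $\theta_0$. Then, with $\|\cdot\|$ the absolute value,
\[
\mathcal L(n^{-1/2})\ \ge\ \nabla\psi(\theta_0)^\top\I(\theta_0)^{-1}\nabla\psi(\theta_0).
\]
\end{corollary}

No smoothness is assumed away from $\theta_0$. The corollary therefore applies to any path through a law $P_0$ that is differentiable in quadratic mean at $P_0$, with score $g\neq0$. If $\psi$ is pathwise differentiable with efficient influence function $\dot\psi_0$, the bound along this path is $(\int\dot\psi_0\,g\,dP_0)^2/\int g^2\,dP_0$. Its supremum over the mean-zero $g\in L_2(P_0)$ is $\int\dot\psi_0^2\,dP_0$, the semiparametric efficiency bound.

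The correction term vanishes in the limit, whatever its coefficient. Hence the same proof derives these conclusions from \eqref{eq:TK} and, by Remark~\ref{rem:compare}, from the chi-squared bound. This gives parts (ii) and (iii) of Proposition 1 of TK, without the restriction on the paths in part (ii).

\subsection{An irregular model}
Let $P_t=\mathrm{Unif}(0,t)$, $\psi(t)=t$ and $\theta_0>0$. For $0<s<t$ we have $H^2(P_s,P_t)=2-2\sqrt{s/t}$. So for any $a>0$, Proposition~\ref{prop:grid} applies with $r_n=1/n$ and $v=b=a\theta_0$. The choice $a=2\log(8/7)$ gives
\[
\mathcal L(n^{-1})\ \ge\ \theta_0^2\log^2(8/7).
\]
As in Example 4 of TK, the rate and the dependence on $\theta_0$ are correct, but the constant is not sharp.

\section{Concluding remarks}\label{sec:end}
The shift bounds rest on one observation: relabeling the parameter does not change the mean of the estimation error. The choice of divergence enters only through the splitting of $s_h^2-s_0^2$. Since the prior is arbitrary, it can be chosen to make the divergence easy to compute, and a finite grid is enough for the sharp constant in regular models. The constants of Theorem~\ref{thm:hel} are optimal over all problems, so sharp constants for a particular irregular model require a better choice of prior or a bound of a different form.

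\appendix
\section{Proofs of the shift bounds}
\subsection{Proof of Lemma~\ref{lem:split}}\label{app:split}
We may assume that $R<\infty$, and that $B<\infty$ or $\beta=0$, since otherwise the right side is infinite. On $\mathcal X\times\R^d$, define
\[
e_0:=T(x)-\psi(t),\qquad e_h:=T(x)-\psi(t+h),\qquad \delta:=e_0-e_h .
\]
Both $e_0$ under $\PP_0$ and $e_h$ under $\PP_h$ are distributed as $T(X)-\psi(\theta)$. Under $\PP_h$, the function $\delta$ is distributed as $\psi(\theta)-\psi(\theta-h)$. Multiplying the splitting by $e_0=e_h+\delta$ gives
\[
\delta s_h^2+\big(e_hs_h^2-e_0s_0^2\big)\ =\ \alpha\,e_0s_0+\beta\,e_hs_h+\beta\,\delta s_h .
\]
Integrate with respect to $\mu$. The two terms in parentheses have equal integrals, so the left side gives $m$. By the Cauchy--Schwarz inequality $\|\int fF\,d\mu\|\le|f|_\mu(\int\|F\|^2d\mu)^{1/2}$, the three integrals on the right have norms at most $|\alpha|_\mu\sqrt R$, $|\beta|_\mu\sqrt R$ and $|\beta|_\mu\sqrt B$. \qed

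\subsection{Proof of Theorem~\ref{thm:hel}}\label{app:hel}
Apply Lemma~\ref{lem:split} with $\alpha=\beta=s_h-s_0$, whose norm is $H(\PP_0,\PP_h)$. \qed

\subsection{Proof of Theorem~\ref{thm:chi}}
We may assume $K_\lambda<\infty$. Put $D:=(s_h^2-s_0^2)/\{(1-\lambda)s_0^2+\lambda s_h^2\}$, which is then finite almost everywhere and satisfies $(1-\lambda)|Ds_0|_\mu^2+\lambda|Ds_h|_\mu^2=K_\lambda^2$. Apply Lemma~\ref{lem:split} with $\alpha=(1-\lambda)Ds_0$ and $\beta=\lambda Ds_h$. The Cauchy--Schwarz inequality in $\R^2$, followed by $\lambda\le\sqrt\lambda$, gives
\[
\|m\|\ \le\ K_\lambda\big\{(1-\lambda)R+\lambda(\sqrt R+\sqrt B)^2\big\}^{1/2}\ \le\ K_\lambda\big(\sqrt R+\sqrt{\lambda B}\big).
\]
This proves the theorem. The first inequality is equivalent to the slightly stronger bound that the optimization in Appendix B.1 of TK produces. \qed

\section{Proof of the bound from approximating functionals}
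Beyond basic integration theory, we use one fact. A function that is differentiable at every point of a compact interval, with an integrable derivative, is absolutely continuous there \citep[Theorem 7.21]{rudin}.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Fix $u$ with $\|u\|_*\le1$, and put $Z_t:=u^\top\{T-\phi(t)\}$ and $r:=\int\E_tZ_t^2\,dQ(t)$. The triangle inequality gives $\sqrt r\le\sqrt R+(\int\|\psi-\phi\|^2dQ)^{1/2}$. So it suffices to show that $u^\top\Gamma u\le r$ when $r<\infty$.

For $t\in U:=\{q>0\}$, define
\[
w_t:=\sqrt{q(t)}\,\xi_t,\qquad \dot w_t:=\frac{\nabla q(t)}{2\sqrt{q(t)}}\,\xi_t+\sqrt{q(t)}\,\dot\xi_t .
\]
Differentiating $|\xi_t|_\nu^2=1$ gives $\int\xi_t\dot\xi_t\,d\nu=0$, and hence $4\int_U\int\dot w_t\dot w_t^\top d\nu\,dt=\J$. For $\varepsilon>0$, let
\[
f(t):=q(t)\,\E_t\sin(\varepsilon Z_t)=\operatorname{Im}\big\{q(t)\,e^{-i\varepsilon u^\top\phi(t)}\,c(t)\big\},
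\qquad c(t):=\int e^{i\varepsilon u^\top T}\xi_t^2\,d\nu .
\]

The function $c$ is a bounded quadratic form in $\xi_t$. It is therefore differentiable everywhere, with $\nabla c=2\int e^{i\varepsilon u^\top T}\xi_t\dot\xi_t\,d\nu$ and $|\partial_jc|^2\le\operatorname{tr}\I(t)$. On almost every line parallel to the $j$th axis, $q$ and $\phi$ are locally absolutely continuous, and $q$ and $q\operatorname{tr}\I$ are integrable. Such a line meets $U$ in countably many disjoint open intervals. On each of them $q$ is locally bounded away from zero, so $\partial_jc$ is locally integrable. Hence $c$, and with it $f$, is locally absolutely continuous there. The product rule gives, almost everywhere on $U$,
\begin{equation}\label{eq:grad}
\nabla f(t)=2\int\sin(\varepsilon Z_t)\,w_t\dot w_t\,d\nu-\varepsilon\,q(t)\,\nabla\phi(t)u\;\E_t\cos(\varepsilon Z_t).
\end{equation}

Both terms are integrable on $U$, the first by the Cauchy--Schwarz inequality and the second by Definition~\ref{def:nice}(2). At a finite endpoint of one of the intervals, $q$ tends to zero, either by continuity or by Definition~\ref{def:nice}(3). At an infinite endpoint, it tends to zero along a sequence because it is integrable. Since $|f|\le q$, the integral of $\partial_jf$ over each interval vanishes, on almost every line. By Fubini's theorem, $\int_U\nabla f\,dt=0$.

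Now multiply \eqref{eq:grad} by $v^\top/\varepsilon$ for $v\in\R^d$, and integrate over $U$. As $|\sin(\varepsilon z)|\le\varepsilon|z|$, the Cauchy--Schwarz inequality yields
\[
\Big|\int v^\top\nabla\phi(t)u\;\E_t\cos(\varepsilon Z_t)\,dQ(t)\Big|\ \le\ \big(r\,v^\top\J v\big)^{1/2}.
\]
As $\varepsilon\to0$, the left side tends to $|v^\top Gu|$ by dominated convergence. Taking $v=\J^{-1}Gu$ gives $u^\top\Gamma u\le(r\,u^\top\Gamma u)^{1/2}$, as required.
\end{proof}

\section{Proofs of asymptotic properties and optimality}
\subsection{Proof of Proposition~\ref{prop:grid}}
Fix an integer $N\ge2$ and $c>N\|v\|_2$. For large $n$, let $Q$ be uniform on $\{t_{n,1},\dots,t_{n,N}\}$, which lies in the ball of radius $cr_n$ about $\theta_0$. Take $h=r_nv$. By assumption, $m/r_n\to b$ and $B/r_n^2\to\|b\|^2$.

The second marginals of $\PP_0$ and $\PP_h$ share exactly the atoms $t_{n,1},\dots,t_{n,N-1}$, each of mass $1/N$. At $t_{n,j}$, the data have law $P^n_{t_{n,j}}$ under $\PP_0$ and law $P^n_{t_{n,j+1}}$ under $\PP_h$. The affinity $1-H^2/2=\int\sqrt{pp'}$ is multiplicative over product measures, so
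\[
1-\tfrac12H^2(\PP_0,\PP_h)=\frac1N\sum_{j=1}^{N-1}\Big\{1-\tfrac12H^2(P_{t_{n,j}},P_{t_{n,j+1}})\Big\}^n\ \longrightarrow\ \Big(1-\frac1N\Big)e^{-a/2}.
\]
Theorem~\ref{thm:hel} now gives
\[
\mathcal L(r_n)\ \ge\ \frac{\|b\|^2}{4}\Big[\big\{2-2(1-1/N)e^{-a/2}\big\}^{-1/2}-1\Big]_+^2 .
\]
Let $N\to\infty$. \qed

\subsection{Proof of Corollary~\ref{cor:lam}}
Let $V$ be the claimed bound, which we may assume is positive. Take $r_n=n^{-1/2}$ and $v=\varepsilon\,\I(\theta_0)^{-1}\nabla\psi(\theta_0)$ with $\varepsilon>0$. Subtracting the first-order expansions about $\theta_0$ at two neighboring grid points shows that
\[
\sqrt n\,(\xi_{t_{n,j+1}}-\xi_{t_{n,j}})\to v^\top\dot\xi_{\theta_0}\ \text{ in }L_2(\nu),\qquad
\sqrt n\,\{\psi(t_{n,j+1})-\psi(t_{n,j})\}\to v^\top\nabla\psi(\theta_0).
\]
So Proposition~\ref{prop:grid} applies with $a=\varepsilon^2V/4$ and $b=\varepsilon V$. As $\varepsilon\to0$, we have $(2-2e^{-a/2})/a\to1$, and its bound tends to $b^2/(4a)=V$. \qed

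\subsection{Proof of Proposition~\ref{prop:opt}}
Run the two preceding proofs with the assumed inequality in place of Theorem~\ref{thm:hel}, for $P_t=N(t,1)$ and $\psi(t)=t$. They give $\mathcal L(n^{-1/2})\ge C^2$. The sample mean has risk $1/n$, so $C\le1$.

Next let $\Theta_0=\R$ and $\psi(t)=\mathbf 1\{t\ge0\}$, and let $P_t$ be the point mass at $\psi(t)$, so that $\mathcal M=0$. Take $h=1$ and $Q(\{j\})=\eta(1-\eta)^j$ for $j=0,1,\dots$, where $0<\eta<1$. Then $m=B=\eta$. Moreover, $\PP_h$ is the sum of $(1-\eta)\PP_0$ and a mass $\eta$ at $(1,-1)$, so $H^2(\PP_0,\PP_h)=2-2\sqrt{1-\eta}$. The assumed inequality becomes
\[
\kappa\ \ge\ \frac C2\left(\frac{\eta}{2-2\sqrt{1-\eta}}\right)^{1/2},
\]
and letting $\eta\to0$ gives $\kappa\ge C/2$. \qed

\end{document}
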